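# A short proof of the metric characterizations of well-posedness for systems of generalized mixed quasivariational inclusion problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Liou, Yao, Yao and Lo characterized the well-posedness of a parametric system of generalized mixed quasivariational inclusions by the diameter and by the measure of noncompactness of its approximating solution sets. Their theorems assume complete spaces, continuous or closed data, and a convergence condition on the constraint mappings. We give a short proof, based on the observation that the convergence condition forces the auxiliary point attached to an approximate solution to equal that solution. The proof needs only closed, rather than compact, constraint sets, and it allows any metric space of parameters. The same observation yields their existence criteria in finite dimensions, under a norm-boundedness assumption, and their finite-dimensional criterion for optimization problems with such constraints.

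**Keywords:** Well-posedness, metric characterization, quasivariational inclusion, measure of noncompactness, constrained optimization.

**2010 MSC:** 49J40, 49J27, 90C31.

## 1. Introduction

Following Tykhonov [9], one calls a minimization problem well-posed when it has exactly one minimizer and all minimizing sequences tend to it. The generalized notion permits several minimizers and asks only for convergent subsequences. Criteria for these properties in terms of the size of the sets of approximate minimizers go back to Furi and Vignoli [5], and Zolezzi [11] gave criteria of this kind for perturbed problems.

Such criteria have since been carried over to many other problems. Fang, Hu and Huang [4] treated equilibrium problems, Lin and Chuang [7] variational inclusions, and Wang, Huang and O'Regan [10] generalized quasivariational inclusions. In 2017, Ceng, Liou, Yao, Yao and Lo [1] considered systems of two mixed quasivariational inclusions. Their main results, [1, Theorems 3.7 and 3.8], assume complete spaces, continuous or closed data, and a convergence condition, called (H4) below. They state that the system is well-posed (respectively, well-posed in the generalized sense) exactly when its approximating solution sets are nonempty and their diameters (respectively, measures of noncompactness) tend to zero.

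The complication in [1] is that an approximate solution satisfies the inclusions only with the help of a second, auxiliary point. The proofs there extract convergent subsequences of auxiliary points and then identify their limits, which uses compactness of the constraint sets. The second characterization also passes through an intersection formula, the closedness of the approximating solution sets, and Kuratowski's intersection theorem. The closedness step uses a finite-dimensional parameter set.

In this paper we show that these steps can be omitted. Applied to constant sequences, (H4) says that the auxiliary point *is* the approximate solution (Proposition 3.3). A single passage to the limit (Proposition 3.4) and an elementary lemma on nested sets (Lemma 2.4) then give both characterizations (Theorems 3.5 and 3.6). Compact values are weakened to closed values, and the dimension of the parameter set plays no role. The other theorems of [1] follow from the same ingredients.

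The new ingredient is Proposition 3.3, which we have not seen elsewhere. The limit argument in Proposition 3.4 is the usual one, and is what remains of the proof of [1, Proposition 3.5] once the auxiliary points are gone. Lemma 2.4 collects classical arguments in the tradition of Kuratowski [6] and Furi and Vignoli [5]. Closely related arguments for other problems appear in Sofonea and Xiao [8, Theorem 9] and in Dey, Vetrivel and Xu [2, Section 3]. We prove all of these steps and use no result of [1].

## 2. Preliminaries

We fix terminology and prove two elementary lemmas. By convention, $d(x,\emptyset)=+\infty$.

**Definition 2.1.** A multivalued mapping $S$ between topological spaces is

1. *upper semicontinuous* (u.s.c.) if $\{z:S(z)\subseteq V\}$ is open for every open set $V$;
2. *lower semicontinuous* (l.s.c.) if $\{z:S(z)\cap V\ne\emptyset\}$ is open for every open set $V$;
3. *continuous* if it is u.s.c. and l.s.c.;
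4. *closed* if its graph is closed.

**Lemma 2.2.** *Let $S$ be a multivalued mapping between metric spaces, let $z_n\to z$, and let $x_n\in S(z_n)$.*

(i) *If $S$ is u.s.c., then $d(x_n,S(z))\to0$.*

(ii) *If $S$ is l.s.c., then every $u\in S(z)$ is the limit of points $u_n\in S(z_n)$.*

*Proof.* For (i), take $V=\{x:d(x,S(z))<\eta\}$ in Definition 2.1, with $\eta>0$ arbitrary. For (ii), taking open balls about $u$ gives $d(u,S(z_n))\to0$. Choose $u_n\in S(z_n)$ with $d(u,u_n)<d(u,S(z_n))+1/n$. □

**Definition 2.3.** Let $A$ and $\Sigma$ be nonempty subsets of a metric space. The *excess* of $A$ over $\Sigma$ is $e(A,\Sigma)=\sup_{z\in A}d(z,\Sigma)$. The *Kuratowski measure of noncompactness* $\mu(A)$ is the infimum of those $\eta>0$ for which finitely many sets of diameter less than $\eta$ cover $A$. Both quantities may be $+\infty$.

Let $\{A(r)\}_{r>0}$ be a family of sets that increases with $r$. We call $\{z_n\}$ a *selection* of this family if $z_n\in A(r_n)$ for some positive numbers $r_n\to0$. Every subsequence of a selection is a selection, and each $A(r)$ contains all but finitely many terms of a selection.

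**Lemma 2.4.** *Let $\{A(r)\}_{r>0}$ be an increasing family of nonempty subsets of a metric space. All limits in $r$ are taken as $r\to0$.*

(i) *For $\Sigma\neq\emptyset$, we have $e(A(r),\Sigma)\to0$ if and only if $d(z_n,\Sigma)\to0$ for every selection $\{z_n\}$.*

(ii) *If $a$ belongs to every $A(r)$, then $\operatorname{diam}A(r)\to0$ if and only if every selection converges to $a$.*

(iii) *If the space is complete, then $\mu(A(r))\to0$ if and only if every selection has a convergent subsequence.*

*Proof.* (i) If the excess tends to zero, use $d(z_n,\Sigma)\le e(A(r_n),\Sigma)$. Otherwise, by monotonicity, it stays above some $\eta>0$, and we can choose $z_n\in A(1/n)$ with $d(z_n,\Sigma)>\eta$.

(ii) This follows from (i), since $e(A(r),\{a\})\le\operatorname{diam}A(r)\le2e(A(r),\{a\})$.

(iii) Suppose that $\mu(A(r))\to0$. Adding finitely many points does not change $\mu$, so a selection satisfies $\mu(\{z_n:n\ge1\})\le\mu(A(r))$ for every $r$. It is therefore totally bounded and has a convergent subsequence.

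If instead $\mu(A(r))\not\to0$, there is $\eta>0$ with $\mu(A(r))>2\eta$ for all $r$. Then no $A(r)$ is covered by finitely many closed balls of radius $\eta$. Choose inductively $z_n\in A(1/n)$ at distance greater than $\eta$ from $z_1,\dots,z_{n-1}$. This selection has no convergent subsequence. □

## 3. Well-posedness for systems of generalized mixed quasivariational inclusion problems

The setting is that of [1]. The set $P$ is nonempty and closed in a metric space $(\mathcal P,d_0)$. The sets $C$ and $D$ are nonempty and closed in linear metric spaces $(X,\hat d)$ and $(Y,\bar d)$, and $Z$ is a Hausdorff topological vector space. We equip $E=C\times D$ with the metric $d=(\hat d^{\,2}+\bar d^{\,2})^{1/2}$. The data are mappings

$$f,g:P\times E\to Z,\qquad S:E\to2^C,\qquad T:E\to2^D,$$

$$G:P\times X\times Y\times X\to2^Z,\qquad F:P\times Y\times X\times Y\to2^Z,$$

together with continuous mappings $\hat e:C\to Z$ and $\bar e:D\to Z$. Write $\Phi(z)=S(z)\times T(z)$.

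For $p\in P$, the problem $(\mathrm{SGMQVIP})_p$ asks for $z=(x,y)\in E$ such that $z\in\Phi(z)$ and

$$
\begin{cases}
0\in G(p,x,y,u)+f(p,x,y)-f(p,u,y), & \forall u\in S(z),\\
0\in F(p,y,x,v)+g(p,x,y)-g(p,x,v), & \forall v\in T(z).
\end{cases}\tag{3.1}
$$

Its solution set is $S_p$, and (SGMQVIP) denotes the family of all these problems. The next two definitions are those of [1], except that we give the auxiliary point a name.

**Definition 3.1.** Let $p\in P$ and $\varepsilon>0$, and let $z^*=(x^*,y^*)\in E$ satisfy $z^*\in\Phi(z^*)$. A point $(x,y)\in\Phi(z^*)$ is a *$(p,\varepsilon)$-witness* for $z^*$ if

$$\hat d(x,x^*)\le\hat d(x,S(x,y)),\qquad \bar d(y,y^*)\le\bar d(y,T(x,y)),\tag{3.2}$$

and

$$
\begin{cases}
0\in G(p,x^*,y,u)+f(p,x^*,y)-f(p,u,y)+[0,\varepsilon]\,\hat e(x^*), & \forall u\in S(z^*),\\
0\in F(p,y^*,x,v)+g(p,x,y^*)-g(p,x,v)+[0,\varepsilon]\,\bar e(y^*), & \forall v\in T(z^*).
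\end{cases}\tag{3.3}
$$

Let $\Delta(\varepsilon)$ be the set of pairs $(p,z^*)$ such that $z^*\in\Phi(z^*)$ and $z^*$ has a $(p,\varepsilon)$-witness. We call $\{z_n\}$ an *approximating solution sequence* for $(\mathrm{SGMQVIP})_p$ if $(p_n,z_n)\in\Delta(\varepsilon_n)$ for some $p_n\to p$ in $P$ and some positive $\varepsilon_n\to0$.

**Definition 3.2.** (SGMQVIP) is *well-posed* if, for each $p\in P$, the set $S_p$ consists of one point and all approximating solution sequences for $(\mathrm{SGMQVIP})_p$ converge to it. It is *well-posed in the generalized sense* if, for each $p\in P$, the set $S_p$ is nonempty and each such sequence has a subsequence with limit in $S_p$.

For $\delta,\varepsilon>0$, the approximating solution set is

$$\Omega_p(\delta,\varepsilon)=\{z\in E:(p',z)\in\Delta(\varepsilon)\text{ for some }p'\in P\text{ with }d_0(p',p)\le\delta\}.$$

It increases with $\delta$ and $\varepsilon$. It contains $S_p$, because a solution is its own witness.

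Put $\Omega_p(r)=\Omega_p(r,r)$. By monotonicity, the conditions on $\Omega_p(\delta,\varepsilon)$ in the theorems below need only be checked for $\delta=\varepsilon=r$. Moreover,

$$\text{the approximating solution sequences for }(\mathrm{SGMQVIP})_p\text{ are exactly the selections of }\{\Omega_p(r)\}.\tag{3.4}$$

Indeed, one direction is the definition of $\Omega_p(r)$, and for the other we take $r_n=\varepsilon_n+d_0(p_n,p)$.

We shall use the following hypotheses.

- **(H1)** $S$ and $T$ are continuous and closed-valued.
- **(H2)** $f$ and $g$ are continuous.
- **(H3)** $G$ and $F$ are closed.
- **(H4)** For each $p\in P$ there are $\delta_0,\varepsilon_0>0$ such that, whenever $\{z_n^*\}\subseteq\Omega_p(\delta_0,\varepsilon_0)$ and $\{(x_n,y_n)\}$ are convergent sequences with $(x_n,y_n)\in\Phi(z_n^*)$,

$$\hat d(x_n,S(x_n,y_n))\to0\quad\text{and}\quad\bar d(y_n,T(x_n,y_n))\to0.\tag{3.5}$$

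These are conditions (i)–(iv) of [1, Theorem 3.7], with "compact-valued" weakened to "closed-valued".

**Proposition 3.3.** *Assume* (H4). *If $z^*\in\Omega_p(\delta_0,\varepsilon_0)$, then every witness for $z^*$, at any parameter and tolerance, equals $z^*$.*

*Proof.* Let $(x,y)$ be a witness. Apply (H4) to the constant sequences $z_n^*=z^*$ and $(x_n,y_n)=(x,y)$. By (3.5), both right-hand sides in (3.2) vanish. Hence $(x,y)=z^*$. □

**Proposition 3.4.** *Assume* (H1)–(H3).

(i) *Let $(p_n,z_n)\to(p,z)$ in $P\times E$ and $0<\varepsilon_n\to0$. If each $z_n$ is its own $(p_n,\varepsilon_n)$-witness, then $z\in S_p$.*

(ii) *If* (H4) *also holds, then the limit of any convergent subsequence of an approximating solution sequence for $(\mathrm{SGMQVIP})_p$ belongs to $S_p$.*

*Proof.* (i) Write $z_n=(x_n,y_n)$ and $z=(x,y)$. Since $z_n\in\Phi(z_n)$ and the sets $S(z)$ and $T(z)$ are closed, Lemma 2.2(i) gives $z\in\Phi(z)$.

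Let $u\in S(z)$. By Lemma 2.2(ii), choose $u_n\in S(z_n)$ with $u_n\to u$. By (3.3), there are $t_n\in[0,\varepsilon_n]$ such that

$$f(p_n,u_n,y_n)-f(p_n,x_n,y_n)-t_n\hat e(x_n)\in G(p_n,x_n,y_n,u_n).$$

The left-hand side tends to $f(p,u,y)-f(p,x,y)$. As $G$ is closed, this limit lies in $G(p,x,y,u)$, which is the first line of (3.1). The same argument with $T,F,g,\bar e$ gives the second line.

(ii) All but finitely many terms lie in $\Omega_p(\delta_0,\varepsilon_0)$. By Proposition 3.3, these terms are their own witnesses, so (i) applies. □

The two main theorems now follow.

**Theorem 3.5** (cf. [1, Theorem 3.7])**.** *Let $X$ and $Y$ be complete, and assume* (H1)–(H4). *Then* (SGMQVIP) *is well-posed if and only if, for every $p\in P$,*

$$\Omega_p(\delta,\varepsilon)\ne\emptyset\ \text{ for all }\delta,\varepsilon>0,\qquad\operatorname{diam}\Omega_p(\delta,\varepsilon)\to0\ \text{ as }(\delta,\varepsilon)\to(0,0).$$

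*Proof.* Fix $p$. If the problem is well-posed, its solution lies in every $\Omega_p(r)$, and the diameters tend to zero by (3.4) and Lemma 2.4(ii).

Conversely, choose $z_n\in\Omega_p(1/n)$. For $m\ge n$ we have $d(z_m,z_n)\le\operatorname{diam}\Omega_p(1/n)$, so $\{z_n\}$ converges to some $z$ in the complete space $E$. Proposition 3.4(ii) gives $z\in S_p$. Since $S_p\subseteq\Omega_p(r)$ for all $r$, we get $S_p=\{z\}$. By (3.4) and Lemma 2.4(ii), every approximating solution sequence converges to $z$. □

**Theorem 3.6** (cf. [1, Theorem 3.8])**.** *Let $X$ and $Y$ be complete, and assume* (H1)–(H4). *Then* (SGMQVIP) *is well-posed in the generalized sense if and only if, for every $p\in P$,*

$$\Omega_p(\delta,\varepsilon)\ne\emptyset\ \text{ for all }\delta,\varepsilon>0,\qquad\mu(\Omega_p(\delta,\varepsilon))\to0\ \text{ as }(\delta,\varepsilon)\to(0,0).$$

*Proof.* Fix $p$. Either condition implies that all the sets $\Omega_p(r)$ are nonempty, so approximating solution sequences exist. By (3.4) and Lemma 2.4(iii), $\mu(\Omega_p(r))\to0$ if and only if each of these sequences has a convergent subsequence. By Proposition 3.4(ii), the limit of such a subsequence lies in $S_p$, which is then nonempty. □

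The next characterization needs neither completeness nor (H1)–(H4).

**Theorem 3.7** (cf. [1, Theorem 3.9])**.** (SGMQVIP) *is well-posed in the generalized sense if and only if, for every $p\in P$, the set $S_p$ is nonempty and compact and $e(\Omega_p(\delta,\varepsilon),S_p)\to0$ as $(\delta,\varepsilon)\to(0,0)$.*

*Proof.* Suppose that the problem is well-posed in the generalized sense. Every sequence in $S_p$ is a selection of $\{\Omega_p(r)\}$, so $S_p$ is compact. For any selection $\{z_n\}$, each subsequence has a further subsequence with limit in $S_p$. Hence $d(z_n,S_p)\to0$, and Lemma 2.4(i) applies.

Conversely, Lemma 2.4(i) gives $d(z_n,S_p)\to0$ for every selection. Since $S_p$ is compact, a subsequence converges to a point of $S_p$. □

**Theorem 3.8** (cf. [1, Theorems 3.10 and 3.11])**.** *Let $X$ and $Y$ be finite-dimensional, and assume* (H1)–(H4). *Suppose that, for each $p\in P$, some $\Omega_p(r)$ is bounded with respect to a norm on $X\times Y$. Then* (SGMQVIP) *is well-posed in the generalized sense if and only if every $S_p$ is nonempty. It is well-posed if and only if every $S_p$ is a singleton.*

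*Proof.* Only sufficiency needs proof. The space $X\times Y$ carries the Euclidean topology, $E$ is closed in it, and every approximating solution sequence is bounded. So each subsequence of such a sequence has a further subsequence that converges in $E$. Its limit lies in $S_p$ by Proposition 3.4(ii). If $S_p$ is a singleton, the whole sequence therefore converges to its point. □

**Remark 3.9.**

(a) Taking $f=g=0$ in Theorems 3.5–3.8 gives [1, Theorems 3.12–3.16].

(b) Hypothesis (H4) cannot be deleted from Theorems 3.5 and 3.6. Take $X=Y=Z=\mathbf R$, $P=C=\{0\}$ and $D=\{0,1\}$. Let $f,g,\hat e,\bar e$ vanish, and put

$$S\equiv\{0\},\quad T(0,0)=\{0,1\},\quad T(0,1)=\{0\},\quad F\equiv\{0\},\quad G(p,x,y,u)=\{1-y\}.$$

Then (H1)–(H3) hold. The only fixed point of $\Phi$ is $(0,0)$, and it has the witness $(0,1)$. Thus every $\Omega_p(\delta,\varepsilon)$ equals $\{(0,0)\}$, although $S_p=\emptyset$.

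(c) The finite-dimensional theorems of [1] say only "bounded". We read this as norm-bounded, because they are false if it means bounded for an arbitrary linear metric. To see this, take $X=C=\mathbf R$ with the metric $\min\{1,|x-x'|\}$, and let $Y=Z=\mathbf R$ and $P=D=\{0\}$. Let $f,g,\bar e$ vanish, and put

$$\hat e\equiv1,\quad S(x,y)=\{x\},\quad T\equiv\{0\},\quad F\equiv\{0\},\quad G(p,x,y,u)=\{-|x|/(1+x^2)\}.$$

Then (H1)–(H4) hold, $E$ has diameter $1$, and $(0,0)$ is the only solution. Yet $\{(n,0)\}$ is an approximating solution sequence with no convergent subsequence.

## 4. Well-posedness for optimization problems with constraints

We now treat the optimization problem of [1, Section 4]. Here $\mathcal P,X,Y,W$ are normed spaces, $K\subseteq W$ is a pointed closed convex cone, and $q\in\operatorname{int}K$ is fixed. Given $H:P\times E\to2^W$ with nonempty values, the problem is

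$$(\mathrm{OPSGMQVIP}):\qquad\min H(a)\quad\text{subject to}\quad a\in M:=\{(p,z)\in P\times E:z\in S_p\}.$$

A point $w\in H(M)$ is *minimal* if $H(M)\cap(w-K)=\{w\}$. For $a\in M$, let $\operatorname{Min}(a)$ be the set of minimal points of $H(M)$ that lie in $H(a)$. We call $a$ an *efficient solution* if $\operatorname{Min}(a)\neq\emptyset$. For a minimal point $w$, put

$$Q(w)=\{b\in M:w\in H(b)\},$$

$$L(w,q,\delta,\varepsilon)=\{b\in\Delta(\varepsilon):H(b)\cap(w+\delta q-K)\ne\emptyset\},\qquad L_w(r)=L(w,q,r,r).$$

Since $q\in K$ and $M\subseteq\Delta(\varepsilon)$, the sets $L(w,q,\delta,\varepsilon)$ increase with $\delta$ and $\varepsilon$ and contain $Q(w)$.

**Definition 4.1.** Let $a$ be an efficient solution. We call $\{a_n\}$ an *approximating solution sequence at $a$* if there are $w\in\operatorname{Min}(a)$, vectors $k_n\to0$ in $W$ and positive numbers $\varepsilon_n\to0$ such that

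$$a_n\in\Delta(\varepsilon_n)\quad\text{and}\quad H(a_n)\cap(w+k_n-K)\ne\emptyset\quad\text{for all }n.$$

(OPSGMQVIP) is *well-posed at $a$* if all such sequences converge to $a$.

**Proposition 4.2.** *The approximating solution sequences at an efficient solution $a$ are exactly the selections of the families $\{L_w(r)\}_{r>0}$ with $w\in\operatorname{Min}(a)$.*

*Proof.* For a selection, take $k_n=r_nq$ and $\varepsilon_n=r_n$. The converse is the observation of Durea [3] used in [1]. Let $K$ contain the closed ball of radius $\rho>0$ about $q$, and put $r_n=\varepsilon_n+\|k_n\|/\rho$. Then $q-k_n/r_n\in K$, so $w+k_n-K\subseteq w+r_nq-K$. Hence $a_n\in L_w(r_n)$. □

**Theorem 4.3** (cf. [1, Theorem 4.6])**.** (OPSGMQVIP) *is well-posed at an efficient solution $a$ if and only if, for every $w\in\operatorname{Min}(a)$, we have $\operatorname{diam}L(w,q,\delta,\varepsilon)\to0$ as $(\delta,\varepsilon)\to(0,0)$.*

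*Proof.* Since $a\in Q(w)\subseteq L_w(r)$ for all $r$, this follows from Proposition 4.2 and Lemma 2.4(ii). □

**Theorem 4.4** (cf. [1, Theorem 4.7])**.** *Let $P,C,D$ lie in finite-dimensional subspaces, and let $a$ be an efficient solution. Assume that*

(i) (H1)–(H3) *hold, and $H$ is u.s.c. and compact-valued;*

(ii) *for each $w\in\operatorname{Min}(a)$ there is $r_0>0$ such that $L_w(r_0)$ is bounded, and* (3.5) *holds whenever $\{(p_n,z_n^*)\}\subseteq L_w(r_0)$ and $\{(x_n,y_n)\}$ are convergent sequences with $(x_n,y_n)\in\Phi(z_n^*)$.*

*Then* (OPSGMQVIP) *is well-posed at $a$ if and only if $Q(w)=\{a\}$ for every $w\in\operatorname{Min}(a)$.*

*Proof.* A constant sequence in $Q(w)$ is a selection of $\{L_w(r)\}$. This proves necessity.

Conversely, let $w\in\operatorname{Min}(a)$ and $a_n=(p_n,z_n)\in L_w(r_n)$ with $r_n\to0$. We may assume that $r_n\le r_0$. Then $\{a_n\}$ is bounded, so it suffices to show that every convergent subsequence has limit $a$. Relabel such a subsequence so that $a_n\to b\in P\times E$.

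As in Proposition 3.3, condition (ii) applied to constant sequences shows that each $z_n$ is its own $(p_n,r_n)$-witness. Thus $b\in M$ by Proposition 3.4(i).

Choose $h_n\in H(a_n)\cap(w+r_nq-K)$. By Lemma 2.2(i) and the compactness of $H(b)$, a subsequence of $\{h_n\}$ converges to some $h\in H(b)$. Since $K$ is closed, $h\in H(M)\cap(w-K)=\{w\}$. Hence $b\in Q(w)=\{a\}$. □

**Remark 4.5.** Taking $f=g=0$ in Theorems 4.3 and 4.4 gives [1, Theorems 4.8 and 4.9].
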